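# Continuous norm-preserving actions of the warping group: classification, commuting noise and a Hunt–Stein theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elastic registration rests on a transformation under which time warping preserves a Hilbert norm. We prove that every unitary action of the group of absolutely continuous warpings on a separable Hilbert space, if continuous in the Fisher–Rao distance, is a direct sum of explicit multi-point versions of $q\mapsto(q\circ\gamma)\sqrt{\dot\gamma}$. Two statistical theorems follow. First, a warp-invariant positive definite kernel that is continuous, bounded on bounded sets and unaffected by weakly vanishing additive noise is a power series in the $\mathbb L^2$ inner product. Second, the Hunt–Stein theorem holds for the warping group: in a dominated model on which warping acts continuously, with an invariant lower semicontinuous loss and a compact decision space, invariant rules lose nothing in worst-case risk. We also determine, without moment or independence assumptions, the additive noises whose law is unchanged by $\mathbb L^p$ norm-preserving warpings. They are mixtures of Gaussian white noises for $p=2$, of strictly stable white noises for $p>2$, and of derivatives of Cauchy white noises for $p=1$. For $1<p<2$ only zero remains.

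**Keywords:** registration; time warping; Fisher–Rao metric; unitary representation; Hunt–Stein theorem; de Finetti theorem

**AMS Subject Classifications:** 62R10; 62C20; 22A25; 60G09

## 1. Introduction

Functional observations are often recorded on clocks that differ from one observation to the next. The Fisher–Rao framework deals with this by comparing functions in a way that does not depend on the clock (Srivastava, Wu, Kurtek, Klassen, and Marron 2011). Its basic tool is the action
$$(q,\gamma)=(q\circ\gamma)\sqrt{\dot\gamma} \tag{1}$$
of a warping function $\gamma$ on $q\in\mathbb L^2[0,1]$. This action preserves the norm, so it induces a distance between orbits, and inference is then carried out on orbits.

Cleveland, Wu, and Srivastava (2016) applied Equation (1) to the observations themselves, as the case $p=2$ of the $\mathbb L^p$ norm-preserving transformation $(q\circ\gamma)\dot\gamma^{1/p}$. They considered the generative model
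$$q_i=(c_iq+e_i,\gamma_i),\qquad i=1,\dots,n, \tag{2}$$
and argued that their registration is robust because the noise $e_i$ integrates to zero against each fixed function. They also pointed out that adding noise and warping do not commute in general, as they do for the constant noise of Kurtek, Srivastava, and Wu (2011). Devilliers, Allassonnière, Trouvé, and Pennec (2017) later showed that the Karcher mean is usually inconsistent for noise with values in a Hilbert space, and questioned whether the noise assumed for Equation (2) is measurable.

This leaves several questions about the framework itself. What other norm-preserving actions are there? Could one of them give a different criterion with the same insensitivity to noise? Which noises commute with warping? And is anything lost by insisting on invariant methods? We answer these as follows.

1. Every continuous unitary action of the warping group on a separable Hilbert space is a sum of multi-point versions of Equation (1) (Theorem 3.1).
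2. Among continuous invariant kernels that are bounded on bounded sets, only power series in $\langle q_1,q_2\rangle$ ignore weakly vanishing noise (Theorem 4.1).
3. The commuting noises can be listed for every $1\le p\le\infty$. With finite variance, the only nonzero ones are randomly scaled Gaussian white noise for $p=2$ and random constants for conventional warping (Theorem 4.2).
4. In dominated models with a continuous action, an invariant lower semicontinuous loss and a compact decision space, invariance costs nothing in worst-case risk (Theorem 4.3).

Actions on functions of finitely many points are well-known examples for diffeomorphism groups (Vershik, Gel'fand, and Graev 1975). The idea of reading a set of points from the vectors fixed by local subgroups goes back to Ismagilov (see Ismagilov 1996). Complete lists of unitary representations exist for several other large groups (Neretin 1996; Tsankov 2012), whereas the group of all increasing homeomorphisms has only trivial continuous ones (Megrelishvili 2001). We know of no earlier classification for the warping group with its Fisher–Rao topology. The uniqueness theorem of Bauer, Bruveris, and Michor (2016) concerns a different object, Riemannian metrics on densities in dimension at least two.

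The classical Hunt–Stein theory treats amenable locally compact groups (Bondar and Milnes 1981; Lehmann and Romano 2005), and the warping group is not locally compact. Reductions to order-invariant procedures are known in particular problems (Moran, Snir, and Manber 1985; Yu and Chow 1991). We borrow the use of Ramsey's theorem from the first of these. Gaussian and stable mixtures have long been characterised by invariance under much larger families of isometries (Freedman 1963; Bretagnolle, Dacunha-Castelle, and Krivine 1966; Kallenberg 2005). Our noise theorem follows their de Finetti method but assumes invariance under smooth warpings only.

Section 2 constructs the multi-point actions. Section 3 proves the classification and an averaging theorem. Section 4 contains the statistical results, and Section 5 discusses their limits. Three lemmas for the classification are proved in the appendix.

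## 2. Methods

### 2.1. Warping group and norm-preserving actions

Let $\Gamma$ be the group of absolutely continuous increasing bijections of $[0,1]$ with $\dot\gamma>0$ a.e. Put $\delta(\gamma,\eta)=\int_0^1|\dot\gamma-\dot\eta|$. Since
$$\|\sqrt{\dot\gamma}-\sqrt{\dot\eta}\|^2\le\delta(\gamma,\eta)\le2\|\sqrt{\dot\gamma}-\sqrt{\dot\eta}\|,$$
this metric gives the Fisher–Rao topology. It satisfies $\delta(\gamma\circ\tau,\eta\circ\tau)=\delta(\gamma,\eta)$.

Piecewise linear warpings with finitely many pieces are dense in $\Gamma$. So are *smooth warpings*, by which we mean $C^\infty$ diffeomorphisms equal to $\gamma_{id}$ near $0$ and $1$. If $O$ is a finite union of disjoint open intervals, $\Gamma_O$ denotes the subgroup fixing every point outside $O$.

**Definition 1.** A *norm-preserving action* on a separable complex Hilbert space $H$ is a family of unitary operators $\pi(\gamma)$, $\gamma\in\Gamma$, such that $\pi(\gamma)\pi(\eta)=\pi(\eta\circ\gamma)$ and, for every $v\in H$,
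$$\omega_v(r):=\sup\{\|\pi(\gamma)v-v\|:\delta(\gamma,\gamma_{id})\le r\}\to0\qquad(r\to0).$$

Real spaces are covered by complexification. The definition implies $\|\pi(\gamma)v-\pi(\eta)v\|\le\omega_v(\delta(\gamma,\eta))$, so an action is determined by its values on piecewise linear warpings. We write $P(O)$ for the orthogonal projection onto the vectors fixed by $\pi(\Gamma_O)$.

### 2.2. Multi-point actions

Let $\Delta_k=\{0<t_1<\dots<t_k<1\}$, with Lebesgue measure, and let $\Delta_0$ be a single point. We identify $\mathcal X=\bigsqcup_{k\ge0}\Delta_k$ with the finite subsets of $(0,1)$. Warpings act on it coordinatewise. The *void sets* $\{t:t\cap J=\emptyset\}$, for open intervals $J$, generate its Borel $\sigma$-field.

A *box* is a product $B=J_1\times\dots\times J_k$ of bounded open intervals. It is *interior* if its closure lies in $\Delta_k$. Any interior box can be mapped affinely onto any other by a piecewise linear warping.

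Let $\rho_k$ be a strongly continuous unitary representation of $\mathbb R^k$ on a separable Hilbert space $K_k$, possibly zero. The *$k$-point action* on $\mathbb L^2(\Delta_k,K_k)$ is
$$(\pi_k(\gamma)f)(t)=\Big(\prod_{j=1}^k\sqrt{\dot\gamma(t_j)}\Big)\,\rho_k\big(\log\dot\gamma(t_1),\dots,\log\dot\gamma(t_k)\big)\,f\big(\gamma(t_1),\dots,\gamma(t_k)\big). \tag{3}$$
For $k=0$ it is the trivial action on $K_0$.

**Lemma 2.1.** *Let $\pi=\bigoplus_{k\ge0}\pi_k$.*

*(a) $\pi$ is a norm-preserving action.*

*(b) For an open interval $J$, $P(J)$ is multiplication by the indicator of $\{t\cap J=\emptyset\}$. It is also the projection onto the vectors fixed by any single $g\in\Gamma_J$ that has no fixed point in $J$.*

*(c) A bounded operator intertwines $\pi$ with another such sum $\pi'$ if and only if it equals $\bigoplus_kI\otimes A_k$, where $A_k\rho_k=\rho'_kA_k$.*

*Proof.* (a) Unitarity and the group law follow from change of variables and the chain rule. If $\gamma_m\to\gamma_{id}$, then the convergence is uniform, and every subsequence has a further subsequence with $\dot\gamma_m\to1$ a.e. Along it, $\pi_k(\gamma_m)f\to f$ a.e. for continuous compactly supported $f$. The norms are all equal, so the convergence holds in $\mathbb L^2$. Such $f$ span a dense subspace.

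(b) A function that vanishes whenever $t$ meets $J$ is fixed by $\Gamma_J$. Conversely, suppose $\pi_k(g)f=f$. Each one-dimensional marginal of $\|f(t)\|^2dt$ is then a finite $g$-invariant measure. The interval $J$ is the disjoint union of the images of one half-open interval under $g^m$, $m\in\mathbb Z$. Hence each marginal gives $J$ mass zero.

(c) Sufficiency is clear. By (b) and the mean ergodic theorem, an intertwiner intertwines the multiplications by indicators of void sets, and hence all bounded multiplications. It is therefore given by a measurable field of operators $A(t)$. Warpings that translate an interior box by $h$ give $A(t+h)=A(t)$ a.e. on that box. Thus $A$ is a.e. constant on each connected set $\Delta_k$. Warpings that dilate a box then give $A_k\rho_k=\rho'_kA_k$. □

### 2.3. Illustration

Equation (1) is the case $k=1$ with $\rho_1$ trivial. Higher $k$ appear when warping acts on random data.

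A trial recorded from $m$ neurons is a point of $\bigsqcup_k\Delta_k\times\{1,\dots,m\}^k$. Warping moves the spikes and keeps their number (see Panaretos and Zemel 2016). Square roots of probability densities on this space transform by Equation (3), with $K_k=\mathbb C^{m^k}$ and $\rho_k$ trivial.

For Gaussian white noise, the Wiener–Itô expansion in iterated integrals identifies the square-integrable statistics with $\bigoplus_k\mathbb L^2(\Delta_k)$. Applying Equation (1) to the noise induces Equation (3), with $K_k=\mathbb C$ and $\rho_k$ trivial.

## 3. Classification theory on norm-preserving actions

### 3.1. Structure of an action

The classification rests on one observation. A warping supported on a set of small measure is close to $\gamma_{id}$, however finely that set is scattered. A vector therefore cannot be sensitive to infinitely many times at once.

**Theorem 3.1.** *Every norm-preserving action in the sense of Definition 1 is unitarily equivalent to a sum $\bigoplus_{k\ge0}\pi_k$ of the actions in Equation (3). The representations $\rho_k$ are unique up to unitary equivalence. In particular, the irreducible actions are*
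$$f\mapsto f(\gamma(t_1),\dots,\gamma(t_k))\prod_{j=1}^k\dot\gamma(t_j)^{1/2+\mathrm is_j}\quad\text{on }\mathbb L^2(\Delta_k),\qquad k\ge0,\ s\in\mathbb R^k,$$
*and no two of them are equivalent.*

*Proof.* Lemma A.2 gives a projection-valued measure $E$ on $\mathcal X$ with $\pi(\gamma)E(A)\pi(\gamma)^{-1}=E(\gamma^{-1}A)$. Thus $H$ is the orthogonal sum of the invariant subspaces $H_k=E(\Delta_k)H$. The action on $H_0$ is trivial because $E(\Delta_0)=P((0,1))$. For $k\ge1$, Lemma A.3 identifies the action on $H_k$ with Equation (3).

Uniqueness follows from Lemma 2.1(c). That lemma also shows that the action is irreducible exactly when one $K_k$ is nonzero and its $\rho_k$ is irreducible. The irreducible representations of $\mathbb R^k$ are the characters $u\mapsto\exp(\mathrm is\cdot u)$. □

### 3.2. Averaging over the warping group

For a bounded operator $T$ on $H$, let $\mathcal C(T)$ be the closed convex hull of $\{\pi(\gamma)T\pi(\gamma)^{-1}:\gamma\in\Gamma\}$ in the weak operator topology. This set is compact and metrisable, and $T'\in\mathcal C(T)$ implies $\mathcal C(T')\subset\mathcal C(T)$. The next theorem replaces averaging by Haar measure. It is a form of property P of Schwartz (1963) in which only group elements are used.

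**Theorem 3.2.** *For every norm-preserving action there is a linear map $\Phi$ on the bounded operators such that, for all $T$, the operator $\Phi(T)$ lies in $\mathcal C(T)$ and commutes with $\pi(\Gamma)$.*

*Proof.* By Theorem 3.1, take $\pi=\bigoplus\pi_k$. Steps (1)–(3) find one commuting operator in a given $\mathcal C(T)$.

(1) Fix open intervals $I_1<I_2<\cdots$ with disjoint closures in $(0,1)$. Choose $g_i\in\Gamma_{I_i}$ with no fixed point in $I_i$. The $g_i$ commute, so the Markov–Kakutani theorem gives $T_1\in\mathcal C(T)$ commuting with every $\pi(g_i)$. By Lemma 2.1(b), $T_1$ commutes with every $P(I_i)$.

For an interior box $B=J_1\times\dots\times J_k$, define an isometry $X_B:K_k\to H$ by
$$X_Bw=|B|^{-1/2}\,1_B\,\rho_k(-\log|J_1|,\dots,-\log|J_k|)\,w.$$
If $\gamma$ maps $B'$ affinely onto $B$, Equation (3) gives $\pi(\gamma)X_B=X_{B'}$.

For finite $F\subset\mathbb N$, write $I_F=\prod_{i\in F}I_i$, and let $X_{I_\emptyset}$ be the inclusion of $K_0$. If $F\ne F'$, then for some $i$ one of the ranges of $X_{I_F},X_{I_{F'}}$ lies in the range of $P(I_i)$ and the other lies in its kernel. Hence
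$$X_{I_{F'}}^*T_1X_{I_F}=0\qquad(F\ne F').$$

For each $k$, the operators $X_{I_F}^*T_1X_{I_F}$ with $|F|=k$ lie in a weakly compact metrisable ball. Ramsey's theorem states that any finite colouring of the $k$-subsets of an infinite set is constant on the $k$-subsets of some infinite subset. Apply it to finer and finer finite partitions of these balls, and diagonalise. After passing to a subsequence of the intervals, there are operators $A_k$ such that, for every $k$,
$$X_{I_F}^*T_1X_{I_F}\to A_k\quad\text{weakly as }\min F\to\infty,\ |F|=k.$$

(2) For $M\ge3$ define the cells
$$C_j=\Big(\frac{j-1}M+\frac1{M^2},\ \frac jM-\frac1{M^2}\Big),\qquad j=1,\dots,M,$$
with common length $\ell$, and put $C_F=\prod_{j\in F}C_j$. Let $\gamma_r$ map each $C_j$ affinely onto $I_{r+j}$. Let $T^M\in\mathcal C(T)$ be a weak cluster point of $\pi(\gamma_r)T_1\pi(\gamma_r)^{-1}$ as $r\to\infty$. By (1),
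$$X_{C_{F'}}^*T^MX_{C_F}=1_{\{F=F'\}}A_{|F|}.$$

The projection $Q_M=\sum_FX_{C_F}X_{C_F}^*$ averages a function over each box $C_F$ and sets it to zero elsewhere. So $Q_M\to I$ strongly. The last display gives
$$Q_MT^MQ_M=Q_M\bigoplus_kI\otimes A_k^M,$$
where $A_k^M$ is the conjugate of $A_k$ by $\rho_k(-\log\ell,\dots,-\log\ell)$. Take a subsequence along which $T^M$ and every $A_k^M$ converge weakly. The limit of $T^M$ has the form
$$T_2=\bigoplus_kI\otimes A_k'\in\mathcal C(T).$$

(3) For $u\in(-M,0)^M$, let $\gamma_u$ fix the left end of each $C_j$, have slope $\exp(u_j)$ on $C_j$, and be affine on the gaps. Average $\pi(\gamma_u)T_2\pi(\gamma_u)^{-1}$ over uniformly distributed $u$. The average lies in $\mathcal C(T)$. It is multiplication by an operator field bounded by $\|T\|$, whose value on each $C_F$ with $|F|=k$ is
$$\bar A_k^M=M^{-k}\int_{(-M,0)^k}\rho_k(u)A_k'\rho_k(-u)\,du.$$
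For fixed $h\in\mathbb R^k$,
$$\|\rho_k(h)\bar A_k^M\rho_k(-h)-\bar A_k^M\|\le\frac{2\|T\|}M\sum_j|h_j|.$$
The boxes $C_F$ exhaust $\Delta_k$ in measure. A subsequential weak limit as $M\to\infty$ therefore has the form $\bigoplus_kI\otimes A_k''$, with $A_k''$ commuting with $\rho_k$. It lies in $\mathcal C(T)$ and commutes with $\pi(\Gamma)$.

(4) Let $\mathcal S$ be the set of linear maps $\Phi$ with $\Phi(T)\in\mathcal C(T)$ for all $T$. It is convex and closed under composition. By Tychonoff's theorem it is compact for pointwise weak convergence. It contains all conjugations, so $\{\Phi(T):\Phi\in\mathcal S\}=\mathcal C(T)$.

The closed sets $\mathcal S_T=\{\Phi\in\mathcal S:\Phi(T)\text{ commutes with }\pi(\Gamma)\}$ are thus nonempty. Every member of $\mathcal S$ fixes the commuting operators. Hence, if $\Phi$ lies in finitely many of these sets and $\Phi'\in\mathcal S_{\Phi(T)}$, then $\Phi'\circ\Phi$ lies in all of them and in $\mathcal S_T$. By compactness, $\bigcap_T\mathcal S_T\ne\emptyset$. □

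## 4. Registration and estimation under noise

### 4.1. Criteria that ignore additive noise

Suppose functions are registered by mapping them into a Hilbert space and maximising an inner product $\kappa(q_1,(q_2,\gamma))$. The mapping may be nonlinear. We call $\kappa$ an *invariant kernel* if it is a real, symmetric, positive definite, continuous kernel on $\mathbb L^2$ with
$$\kappa((q_1,\gamma),(q_2,\gamma))=\kappa(q_1,q_2).$$
Every continuous invariant distance that embeds isometrically in a Hilbert space gives such a kernel, on taking the image of $0$ as origin.

The property behind the robustness argument of Cleveland et al. (2016) has the following deterministic form:
$$\kappa(q_1+e_m,q_2)\to\kappa(q_1,q_2)\quad\text{whenever }e_m\to0\text{ weakly in }\mathbb L^2. \tag{4}$$

**Theorem 4.1.** *An invariant kernel that is bounded on bounded sets satisfies Equation (4) for all $q_1,q_2$ if and only if*
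$$\kappa(q_1,q_2)=\sum_{k\ge0}a_k\langle q_1,q_2\rangle^k$$
*for an everywhere convergent power series with all $a_k\ge0$.*

*Proof.* Sufficiency is immediate. For necessity, let $H$ be the complex reproducing kernel space of $\kappa$ and put $\Psi(q)=\kappa(q,\cdot)$. The map $\Psi$ is continuous, and $\pi(\gamma)\Psi(q)=\Psi((q,\gamma))$ defines a norm-preserving action. Write this action as in Theorem 3.1, with components $\Psi_k(q)\in\mathbb L^2(\Delta_k,K_k)$. By boundedness and Equation (4), $\Psi$ preserves weak convergence of sequences.

Let $g\in\Gamma_J$ have no fixed point in $J$. The iterates of $g$ eventually move each compact subset of $J$ off any other. So $(q,g^m)\to q1_{J^c}$ weakly, and $\pi(g)^m\Psi(q)\to\Psi(q1_{J^c})$ weakly. The mean ergodic theorem and Lemma 2.1(b) give
$$P(J)\Psi(q)=\Psi(q1_{J^c}). \tag{5}$$
Taking $J=(0,1)$ shows that $\Psi_0$ is a constant $w_0$. Next let $B=J_1\times\dots\times J_k$ be an interior box, and apply Equation (5) to each complementary interval. It follows that the restriction of $\Psi_k(q)$ to $B$ depends only on the restriction of $q$ to $J_1\cup\dots\cup J_k$.

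Fix $x\in\mathbb R^k$. The restrictions of $\Psi_k(\sum_jx_j1_{J_j})$ to $B$ agree on overlaps as $B$ varies, so they define one locally square-integrable function on $\Delta_k$. Warpings that translate boxes show that this function is locally translation invariant. It is therefore a constant $G(x)\in K_k$. For every step function $q$ we obtain
$$\Psi_k(q)(t)=G(q(t_1),\dots,q(t_k))\quad\text{a.e.}$$

Suppose $x_j=\theta x'+(1-\theta)x''$ with $0<\theta<1$. On $J_j$, replace the value $x_j$ by values alternating between $x'$ and $x''$ in proportions $\theta$ and $1-\theta$, on finer and finer scales. These functions converge weakly to the original one. Integrating $\Psi_k$ over $B$ and passing to the limit shows that $G$ is affine in $x_j$. Also, Equation (5) gives $G(x)=0$ when $x_j=0$. Hence $G(x)=x_1\cdots x_k\,w_k$ for some $w_k\in K_k$.

By continuity, $\Psi_k(q)(t)=q(t_1)\cdots q(t_k)w_k$ for every $q\in\mathbb L^2$. Integrating over $\Delta_k$ and summing gives the series, with $a_k=\|w_k\|^2/k!$. □

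Thus any such criterion depends on the warping only through the Fisher–Rao score $\langle q_1,(q_2,\gamma)\rangle$. For nonnegative functions and nonconstant $\kappa$, it has exactly the same optimal warpings.

### 4.2. Noise that commutes with warping

By a *noise* we mean a family of real random variables $e(\varphi)$, $\varphi\in C_c^\infty(0,1)$, that is linear in $\varphi$. One may think of $e(\varphi)$ as $\int e\varphi$. We assume no continuity, moments or independence.

Fix $1\le p\le\infty$, where $p=\infty$ is conventional warping. The noise *commutes with warping* if $(e\circ\gamma)\dot\gamma^{1/p}$ has the law of $e$ for each smooth warping. It then makes no difference to the law of the data whether the noise is added before or after an independent smooth warping. After a change of variables, the precise condition is
$$e\big((\varphi\circ\gamma)\dot\gamma^{1-1/p}\big)\overset d=e(\varphi)\quad\text{for all }\varphi\text{ and all smooth warpings }\gamma. \tag{6}$$

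**Theorem 4.2.** *A noise satisfies Equation (6) if and only if the following holds.*

*(a) For $p=2$: $\mathbb E\exp(\mathrm ie(\varphi))=\mathbb E\exp(-\sigma^2\|\varphi\|^2/2)$ for a random $\sigma\ge0$.*

*(b) For $2<p\le\infty$, with $1/\alpha=1-1/p$:*
$$\mathbb E\exp(\mathrm ie(\varphi))=\mathbb E\exp\Big(-z\int\varphi_+^\alpha-\bar z\int\varphi_-^\alpha\Big), \tag{7}$$
*where $z$ is a complex random variable such that $\exp(-zu^\alpha)$, $u\ge0$, is a.s. the characteristic function of a strictly $\alpha$-stable law, possibly degenerate.*

*(c) For $1<p<2$: $e(\varphi)=0$ a.s. for every $\varphi$.*

*(d) For $p=1$: $\mathbb E\exp(\mathrm ie(\varphi))=\mathbb E\exp(-\sigma\int|\dot\varphi|)$ for a random $\sigma\ge0$.*

*Proof.* Each expression is unchanged by the substitution in Equation (6), which proves sufficiency. For necessity, first let $p>1$, so that $1/\alpha=1-1/p$ defines $\alpha\in[1,\infty)$.

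(1) Let $\varphi_1,\varphi_2\ge0$ be test functions with the same positive $\mathbb L^\alpha$ norm. Choose a test function $\chi\ge0$ such that $J=\{\chi>0\}$ is an interval containing both supports. For $\varepsilon>0$, choose $c_\varepsilon>0$ so that
$$\psi_1=\varphi_1+\varepsilon\chi,\qquad\psi_2=c_\varepsilon\varphi_2+\varepsilon\chi$$
have the same norm. Then $c_\varepsilon\to1$ as $\varepsilon\to0$.

We match these functions as in Lemma 2.1 of Cleveland et al. (2016). The functions $F_i(t)=\int_0^t\psi_i^\alpha$ are smooth on $J$, have positive derivative there, and agree near both ends of $J$. So $\gamma=F_2^{-1}\circ F_1$, extended by the identity, is a smooth warping with $\psi_1=(\psi_2\circ\gamma)\dot\gamma^{1/\alpha}$. Apply Equation (6) and let $\varepsilon\to0$, using linearity. This gives $e(\varphi_1)\overset d=e(\varphi_2)$. Hence there is a random variable $Z$ with
$$e(\varphi)\overset d=\|\varphi\|_\alpha Z\qquad\text{for all }\varphi\ge0.$$

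Any test function $\varphi$ can be written as $(\varphi+\psi)-\psi$, where $\psi\ge|\varphi|$ is a test function with $\|\psi\|_\alpha\le2\|\varphi\|_\alpha$. So $e$ is continuous from the $\mathbb L^\alpha$ norm to convergence in probability, and it extends to $\mathbb L^\alpha$. The map $\gamma\mapsto(f\circ\gamma)\dot\gamma^{1/\alpha}$ is continuous into $\mathbb L^\alpha$, by the argument of Lemma 2.1(a). By density, Equation (6) holds for all $f\in\mathbb L^\alpha$ and $\gamma\in\Gamma$.

(2) Put $Z_J=|J|^{-1/\alpha}e(1_J)$. The joint law of $(Z_{J_1},\dots,Z_{J_k})$ is the same for all interior boxes. By continuity it is the same for all ordered disjoint intervals. Thus, for $I_1<I_2<\cdots$, the sequence $(Z_{I_i})$ has the same law as each of its subsequences. By Ryll-Nardzewski's theorem, such a sequence is conditionally i.i.d. (Kallenberg 2005, Theorem 1.1). Let $\zeta$ be its random conditional characteristic function. Then
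$$\mathbb E\exp\Big(\mathrm ie\Big(\sum_jx_j1_{J_j}\Big)\Big)=\mathbb E\prod_j\zeta\big(x_j|J_j|^{1/\alpha}\big). \tag{8}$$

Let $u,v>0$ and $w=(u^\alpha+v^\alpha)^{1/\alpha}$. Take $f=x(1_J-1_{J'})$, with $J,J'$ disjoint and of equal length, and $x|J|^{1/\alpha}=w$. Apply Equation (8) after cutting neither, one or both intervals in the ratio $u^\alpha:v^\alpha$. The left side does not change. So the four terms in the expansion of the following square are equal up to sign, and
$$\mathbb E|\zeta(u)\zeta(v)-\zeta(w)|^2=0.$$
Almost surely, therefore, $r\mapsto\zeta(r^{1/\alpha})$ is continuous, equals $1$ at $0$, and turns sums into products. Hence $\zeta(u)=\exp(-zu^\alpha)$ for $u\ge0$. Equation (8) and continuity give Equation (7), which proves (b).

If $\alpha\ge2$, then $1-\operatorname{Re}\zeta(u)=O(u^2)$. The conditional law then has a finite second moment, equal to $-\zeta''(0)$. For $\alpha=2$ this makes $z$ real and nonnegative. For $\alpha>2$ the second moment is zero. This proves (a) and (c).

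(3) Let $p=1$. Fix $r<1$ and $b\in C_c^\infty(r,1)$ with integral one. For $f\in C_c^\infty(0,r)$ put
$$\varphi_f(t)=\int_0^t\Big(f(s)-b(s)\int_0^1f\Big)ds.$$
For a smooth warping of $(0,r)$ we have $\varphi_{(f\circ\gamma)\dot\gamma}=\varphi_f\circ\gamma$. So $f\mapsto e(\varphi_f)$ is a noise on $(0,r)$ to which (b) applies with $\alpha=1$.

Take $f=\dot\varphi$ with $\varphi\in C_c^\infty(0,r)$. Then $\varphi_f=\varphi$ and $\int f_+=\int f_-$, so the formula in (d) holds with $\sigma=\operatorname{Re}z$. The multiples of one $\varphi$ determine the Laplace transform of $\sigma$. Its law therefore does not depend on $r$, and (d) follows. □

**Remark.** All these noises exist, as integrals of $\varphi$ or $\dot\varphi$ against a Brownian or stable Lévy process with random parameters. For $p=\infty$, Equation (7) describes Cauchy white noise plus a constant. Nondegenerate stable laws with $\alpha<2$ have infinite variance. So the only nonzero commuting noises with finite variance are those in (a) and, for $p=\infty$, the constants of Kurtek et al. (2011). The different $\mathbb L^p$ constraints are equivalent without noise, by a power transformation, but they are not equivalent with additive noise.

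### 4.3. Optimality of invariant procedures

Let one observation lie in a probability space $(\mathcal Y,\nu)$ with $\mathbb L^2(\nu)$ separable. Suppose each $\gamma\in\Gamma$ acts by a measurable map $y\mapsto(y,\gamma)$, with the group laws holding a.e. Write $\mathbb P^\gamma$ for the image of a law $\mathbb P$. The group $\Gamma^n$ acts on $\mathcal Y^n$, with one warping for each observation. We make three assumptions.

(i) Each $\nu^\gamma$ is equivalent to $\nu$. For every probability $\mathbb P\ll\nu$, we have $\mathbb P^\gamma\to\mathbb P$ in total variation as $\gamma\to\gamma_{id}$.

(ii) The model consists of laws $\mathbb P_\theta\ll\nu^n$. For each $\theta$ and $\boldsymbol\gamma\in\Gamma^n$ there is a parameter $(\theta,\boldsymbol\gamma)$ with $\mathbb P_{(\theta,\boldsymbol\gamma)}=\mathbb P_\theta^{\boldsymbol\gamma}$.

(iii) The decision space $\mathcal D$ is compact metric. The loss $L(\theta,\cdot)$ is nonnegative and lower semicontinuous, and $L((\theta,\boldsymbol\gamma),\cdot)=L(\theta,\cdot)$.

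Condition (iii) covers tests, classifiers, and estimates with values in a compact set of orbits. A *rule* is a Markov kernel $d$ from $\mathcal Y^n$ to $\mathcal D$, with risk $R(\theta,d)$. It is *invariant* if, for each $\boldsymbol\gamma$, $d((y,\boldsymbol\gamma),\cdot)=d(y,\cdot)$ for a.e. $y$.

**Theorem 4.3.** *Under (i)–(iii), for every rule $d$ there is an invariant rule $d^*$ such that*
$$R(\theta,d^*)\le\sup_{\boldsymbol\gamma\in\Gamma^n}R((\theta,\boldsymbol\gamma),d)\qquad\text{for all }\theta.$$
*In particular, the minimax risk over invariant rules equals the minimax risk over all rules.*

*Proof.* On $\mathbb L^2(\nu)$ put
$$(\pi(\gamma)f)(y)=f((y,\gamma^{-1}))\sqrt{\frac{d\nu^\gamma}{d\nu}(y)}.$$
This operator sends the square root of the density of $\mathbb P$ to that of $\mathbb P^\gamma$. Such square roots span $\mathbb L^2(\nu)$, so (i) makes $\pi$ a norm-preserving action.

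Letting $\pi$ act on each coordinate gives $n$ commuting actions on $\mathbb L^2(\nu^n)$. Let $\Phi_1,\dots,\Phi_n$ be their maps from Theorem 3.2, and put $\Phi=\Phi_n\circ\dots\circ\Phi_1$. Conjugation by one action preserves commutation with the others, as do convex combinations and weak limits. So $\Phi(T)$ commutes with all $n$ actions and lies in the weakly closed convex hull of the $\Gamma^n$-conjugates of $T$.

The multiplication operators form a weakly closed algebra that is stable under these conjugations. Hence $\Phi$ restricts to a positive linear map from $\mathbb L^\infty(\nu^n)$ to its invariant elements, with $\Phi(1)=1$. Evaluating quadratic forms at the square root of the density of $\mathbb P_\theta$ gives, for real $\phi$,
$$\int\Phi(\phi)\,d\mathbb P_\theta\le\sup_{\boldsymbol\gamma}\int\phi\,d\mathbb P_{(\theta,\boldsymbol\gamma)}. \tag{9}$$

For $h\in C(\mathcal D)$, let $\phi_h(y)=\int h(a)\,d(y,da)$. The map $h\mapsto\Phi(\phi_h)$ is positive and linear, and sends $1$ to $1$. Choose versions on a countable dense rational subspace containing $1$, and apply the Riesz representation theorem. This gives a Markov kernel $d^*$ with $\int h(a)\,d^*(y,da)=\Phi(\phi_h)(y)$ a.e. The kernel is invariant.

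Finally, take continuous $h_m\ge0$ increasing to $L(\theta,\cdot)$ and apply Equation (9) to $\phi_{h_m}$. Condition (iii) and monotone convergence give the risk bound. □

### 4.4. Application to white noise and spike trains

**Corollary 4.4.** *Let the loss and decision space satisfy (iii).*

*(a) In Equation (2), let the $e_i$ be independent Gaussian white noises of a fixed level $\sigma>0$, and let the $\gamma_i\in\Gamma$ be unrestricted parameters. Then $d^*$ can be chosen to ignore the data. In particular, for any $n$, no test between two signals has worst-case power above its worst-case level.*

*(b) Consider $n$ trials from $m$ neurons, in a model where the spike times have joint densities and which is closed under separate warpings of the trials. Then $d^*$ can be chosen to depend only on the sequence of neuron labels, in firing order, within each trial.*

*Proof.* Take $\nu$ to be the law of the noise in (a), and a homogeneous Poisson law in (b). In (a), $\nu$ is invariant and the model is dominated by the Cameron–Martin theorem. In both cases the action on $\mathbb L^2(\nu)$ is the one in Section 2.3. Lemma 2.1(a) gives continuity in the Hellinger distance, and hence (i).

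In (a), the invariant statistics are the fixed vectors. These are constant, by Lemma 2.1(b) with $J=(0,1)$ applied to each observation. The statement about tests is the case of the 0–1 loss.

In (b), multiplication by a bounded invariant statistic commutes with the action. By Lemma 2.1(c), applied to each trial, the statistic does not depend on the spike times once the label sequences are given. □

Part (b) needs no Poisson assumption. For a single neuron, it says that the spike counts are all that a minimax analysis needs.

## 5. Discussion and conclusion

The square root in Equation (1) is usually introduced as a convenient device. Theorem 3.1 shows that every continuous norm-preserving action is built from it, together with phase factors $\dot\gamma^{\mathrm is}$. The same structure identifies the invariant kernels that ignore weakly vanishing noise, and it justifies the restriction to invariant procedures in dominated models.

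The results also separate two meanings of robustness. At each fixed warping, the Fisher–Rao score ignores weakly vanishing noise, and in the sense of Theorem 4.1 it is the only score that does. Uniformly over all warpings, no procedure can learn the signal in Gaussian white noise. The second statement concerns worst-case risk. It does not rule out consistency when the warpings are drawn from a fixed law or restricted to a regular class.

The classification requires an action of the whole group $\Gamma$ that is continuous in the Fisher–Rao distance. It does not cover metrics involving higher derivatives, which are defined only for smoother warpings. Theorem 4.3 requires domination and an invariant loss, so it does not address estimation of the warpings themselves. Finally, Theorem 3.2 provides the consequence of amenability that the Hunt–Stein argument needs, but we have not decided whether $\Gamma$ is amenable as a topological group.

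## Appendix. Detailed proof of the classification theory

Throughout, $\pi$ is an arbitrary norm-preserving action on $H$.

**Lemma A.1.** *(a) $\|v-P(O)v\|\le\omega_v(2|O|)$.*

*(b) The projections $P(J)$, for open intervals $J$, commute. The projection $P(O)$ is their product over the components of $O$, and*
$$P((a,c))=P((a,b))P((b,c)),\qquad a<b<c.$$

*(c) $\pi(\gamma)P(J)\pi(\gamma)^{-1}=P(\gamma^{-1}J)$.*

*Proof.* (a) Every $\gamma\in\Gamma_O$ has $\delta(\gamma,\gamma_{id})\le2|O|$. The closed convex hull of $\pi(\Gamma_O)v$ therefore lies within $\omega_v(2|O|)$ of $v$. Its unique element of least norm is fixed by $\Gamma_O$, and $P(O)v$ is the fixed vector nearest to $v$.

(b) For disjoint $J,J'$, the groups $\Gamma_J,\Gamma_{J'}$ commute. Thus $P(J')$ commutes with $\pi(\Gamma_J)$, and hence with $P(J)$. The formula for $P(O)$ follows because $\Gamma_O$ is the product of the groups of its components.

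The product $\Sigma=\Gamma_{(a,b)}\Gamma_{(b,c)}$ is the stabiliser of $b$ in $\Gamma_{(a,c)}$. If $v$ is fixed by $\Sigma$, then $\|\pi(\gamma)v-v\|$ is constant on each double coset $\Sigma\gamma\Sigma$. Since $\Sigma$ is transitive on $(b,c)$, the set $\{\gamma\in\Gamma_{(a,c)}:\gamma(b)>b\}$ is one double coset. It contains warpings arbitrarily close to $\gamma_{id}$, so the constant is zero. The same holds when $\gamma(b)<b$. Hence $v$ is fixed by $\Gamma_{(a,c)}$, which proves the displayed identity. Cutting overlapping intervals at their ends now shows that all the $P(J)$ commute.

(c) This follows from $\pi(\gamma)\pi(\eta)\pi(\gamma)^{-1}=\pi(\gamma^{-1}\circ\eta\circ\gamma)$. □

**Lemma A.2.** *There is a projection-valued measure $E$ on $\mathcal X$ such that, for open intervals $J$ and Borel sets $A$,*
$$E\{t:t\cap J=\emptyset\}=P(J),\qquad\pi(\gamma)E(A)\pi(\gamma)^{-1}=E(\gamma^{-1}A).$$

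*Proof.* The projections $P(D)$, for open dyadic intervals $D$, form a countable commuting family. Take their joint spectral measure on the space of their $0$–$1$ values. Each unit vector $v$ gives a probability $\mu_v$ on this space. Below, "almost surely" refers to all the $\mu_v$.

Call $D$ *occupied* if $P(D)$ takes the value $0$. By Lemma A.1(b), almost surely an interval is occupied exactly when at least one of its halves is. The number $N_m$ of occupied intervals of length $2^{-m}$ therefore increases to a limit $N\le\infty$.

We first show that $N$ is finite. Form a random open set $O$ by including each dyadic interval of length $2^{-m}$ independently with probability $\varepsilon$. The quantity $\|v-P(O)v\|^2$ is the $\mu_v$-probability that an included interval is occupied. By Markov's inequality, $|O|>\sqrt\varepsilon$ with probability at most $\sqrt\varepsilon$. Averaging over $O$ and using Lemma A.1(a) gives
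$$\int\big(1-(1-\varepsilon)^{N_m}\big)\,d\mu_v\le\omega_v(2\sqrt\varepsilon)^2+\sqrt\varepsilon.$$
Let $m\to\infty$ and then $\varepsilon\to0$. This yields $\mu_v\{N=\infty\}=0$.

Let $S$ be the intersection, over $m$, of the unions of the closures of the occupied intervals of length $2^{-m}$. It has at most $N$ points. A fixed $x\in[0,1]$ lies in at most two closed dyadic intervals of that length, so
$$\mu_v\{x\in S\}\le\omega_v(2^{2-m})^2\to0.$$
Almost surely, then, $S$ is a finite subset of $(0,1)$ with no dyadic point. By compactness, such an $S$ meets $D$ exactly when $D$ is occupied. Thus $S$ is a measurable map into $\mathcal X$. Let $E$ be the image of the spectral measure under this map.

The first identity holds for dyadic intervals, and by Lemma A.1(b) for all intervals with dyadic ends. For general $J$, take such intervals $J_m$ increasing to $J$. Then $P(J)=P(J_m)P(O_m)$ with $|O_m|\to0$. So $P(J_m)\to P(J)$ strongly, and the identity follows.

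By Lemma A.1(c), the two sides of the second identity agree on finite intersections of void sets. These form a generating class that is closed under intersection, so the two sides agree on all Borel sets. □

**Lemma A.3.** *For $k\ge1$, the action on $H_k=E(\Delta_k)H$ is unitarily equivalent to a $k$-point action.*

*Proof.* Let $\mathcal A$ be the group of maps $a(t)=(\lambda_jt_j+b_j)_{j\le k}$ of $\mathbb R^k$, with all $\lambda_j>0$. For an interior box $B=J_1\times\dots\times J_k$, write $H_B=E(B)H$.

(1) *Local action of $\mathcal A$.* A warping that fixes $J_1\cup\dots\cup J_k$ pointwise lies in $\Gamma_O$, where $O$ is the union of the complementary open intervals. Since $E(B)\le P(O)$, it acts trivially on $H_B$.

Suppose $B$ and $aB$ are both interior. Choose a warping $\gamma$ that acts as $a^{-1}$ on $aB$, and define
$$V(a)=\pi(\gamma)|_{H_B}:H_B\to H_{aB}.$$
If $\eta$ is another choice, then $\pi(\eta)=\pi(\gamma)\pi(\eta\circ\gamma^{-1})$, and the last factor is trivial on $H_B$. So $V(a)$ is a well-defined unitary map, compatible with restriction to smaller boxes. Wherever they are defined,
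$$V(a')V(a)=V(a'a),\qquad V(a)E(A)=E(aA)V(a)\quad(A\subset B).$$
As $a$ tends to the identity, the piecewise linear choice of $\gamma$ tends to $\gamma_{id}$. Hence $V(a)v\to v$ for $v\in H_B$.

(2) *Extension to $\mathbb R^k$.* Fix an interior box $B_0$. For any box $C\subset\mathbb R^k$, let $a_C\in\mathcal A$ map $C$ onto $B_0$. Attach a copy of $H_{B_0}$ to each $C$. For $C\subset C'$, embed the first copy in the second by $V(a_{C'}a_C^{-1})$. These embeddings are consistent by (1).

Let $\widetilde H$ be the completed direct limit, which is separable. It comes with isometries $j_C:H_{B_0}\to\widetilde H$ satisfying $j_C=j_{C'}V(a_{C'}a_C^{-1})$. Define
$$U(a)j_C=j_{aC},\qquad\widetilde E(A)j_C=j_CE(a_C(A\cap C)).$$
Both definitions respect the embeddings, by (1) and the identity $a_{aC}=a_Ca^{-1}$. They give a unitary representation $U$ of $\mathcal A$ and a projection-valued measure $\widetilde E$ on $\mathbb R^k$ with
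$$U(a)\widetilde E(A)U(a)^{-1}=\widetilde E(aA).$$
The range of $j_C$ is $\widetilde E(C)\widetilde H$. If $C'$ contains the closure of $C$, then $U(a)j_C=j_{C'}V(a_{C'}aa_C^{-1})$ for $a$ near the identity. So $U$ is strongly continuous.

Mackey's imprimitivity theorem states that such a covariant pair, on a homogeneous space of a second countable locally compact group, is induced from a strongly continuous unitary representation of the stabiliser of a point (Folland 1995, Chapter 6). Here the stabiliser of $0$ is the group of dilations, isomorphic to $\mathbb R^k$. We may therefore take $\widetilde H=\mathbb L^2(\mathbb R^k,K_k)$, with $\widetilde E(A)$ acting as multiplication by $1_A$ and
$$(U(a^{-1})f)(t)=\Big(\prod_j\sqrt{\lambda_j}\Big)\rho_k(\log\lambda_1,\dots,\log\lambda_k)\,f(a(t)). \tag{A1}$$

(3) *Return to $H_k$.* For an interior box $B$, put $W_B=j_BV(a_B)$. This is a unitary map from $H_B$ onto $\mathbb L^2(B,K_k)$ that turns $E(A)$ into multiplication by $1_A$. The identities above give
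$$W_B|_{H_{B'}}=W_{B'}\quad(B'\subset B),\qquad W_{aB}V(a)=U(a)W_B.$$
Partition $\Delta_k$ into countably many Borel sets $A_i$, each contained in an interior box $B_i$. Then $W=\sum_iW_{B_i}E(A_i)$ is a unitary map from $H_k$ onto $\mathbb L^2(\Delta_k,K_k)$. A nonempty intersection of two boxes is a box, so $W$ agrees with $W_B$ on every $H_B$.

Let $\gamma$ be piecewise linear, and suppose it acts as $a\in\mathcal A$ on an interior box $B$. On $\mathbb L^2(aB,K_k)$ we then have $W\pi(\gamma)W^{-1}=U(a^{-1})$. By Equation (A1), this agrees with Equation (3). The boxes $aB$ obtained in this way cover $\Delta_k$ up to a Lebesgue null set. Thus the two actions agree for all piecewise linear warpings, and by continuity for all of $\Gamma$. □
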